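\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exem}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title[Arithmetic rates for a mismeasured power risk]{Arithmetic rates of
convergence for the power relative risk in a hazard model with covariate
measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the proportional hazards model with relative risk $(1+Z)^\beta$,
which is the Cox model in $\log(1+Z)$. The bounded covariate $Z$ has an unknown
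distribution and is observed with an additive error of known law. We ask how
the best rate for estimating $\beta$ depends on its true value. For Gaussian
errors, it depends on how well $\beta$ is approximated by rational numbers.
Write $\log_k$ for the $k$-fold logarithm. On any fixed interval of values of
$\beta$, the minimax risk is $\exp\{-\Theta(\log n\sqrt{\log_3n/\log_2n})\}$,
which is slower than every power of $n$. Within distance $n^{-\alpha}$,
$0<\alpha<1/2$, of an irrational number that is not a Liouville number, hence of
almost every number, it is
$$n^{-1/2}\exp\{\Theta((\log n)^{1/3}(\log_2n)^{4/3}(\log_3n)^{-1/3})\}.$$
Within the same distance of a rational number it is $n^{-\alpha+o(1)}$, although
the parametric rate is reached at the rational number itself. One minimum
distance estimator attains all these rates, and its risk bounds hold for every
error law.

\medskip\noindent\textsc{R\'esum\'e.}
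Pour le risque relatif $(1+Z)^\beta$ et une covariable born\'ee observ\'ee avec
une erreur gaussienne, nous d\'eterminons les vitesses minimax, globale et
locales, d'estimation de $\beta$. Elles d\'ependent des propri\'et\'es
diophantiennes de $\beta$ et sont atteintes par un m\^eme estimateur.
\end{abstract}
\maketitle

\noindent\textit{Keywords:} measurement error, Cox model, minimax rate,
Diophantine approximation.

\noindent\textit{MSC Classifications: Primary 62N02, 62C20; Secondary 62G05,
11J82.}

\section{Introduction}

Suppose that the hazard of a failure time $T$, given a dose $Z\ge0$, is
\begin{equation}\label{model}
\lambda(t\,|\,Z)=\gamma\,\eta(t)\,f_\beta(Z),\qquad f_\beta(z)=(1+z)^\beta ,
\end{equation}
where $\eta$ is known and $\theta=(\beta,\gamma)$ is unknown. This power
relative risk is obtained by entering the logarithm of the dose in a Cox
regression, a common choice in occupational epidemiology (see Steenland and
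Deddens (2004)). Instead of $Z$ we observe
\begin{equation}\label{error}
U=Z+\varepsilon ,
\end{equation}
where the law of $\varepsilon$ is known. The law of $Z$ is a nuisance parameter,
and $T$ may be censored.

\subsection{Earlier results and ideas}

For the relative risk $e^{\beta z}$, corrected scores and likelihoods remove the
effect of the error, and the rate $n^{-1/2}$ is reached; see Nakamura (1992),
Kong and Gu (1999) and Augustin (2004). Such corrections rest on unbiased
estimators of functions of $Z$. With Gaussian errors these exist only for entire
functions (Stefanski (1989)), and $(1+z)^\beta$ has a branch point unless $\beta$
is an integer.

Martin-Magniette and Taupin (2006) treat general relative risks by deconvolving
a weighted least squares criterion. Taupin (2001) and Butucea and Taupin (2008)
do so in regression. Their risk bounds are governed by the smoothness of
$z\mapsto W(z)f_\beta(z)$, where $W$ is a weight. When a singularity is removed
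by the compactly supported weights of Martin-Magniette and Taupin (2006,
Section 5), the bound for Gaussian errors has the form $\exp\{-c(\log n)^{r/2}\}$
with $r<1$. They give no lower bound.

Their last example, $f_\beta(z)=1/(1+\beta^2z^2)$, has an unusual feature: the
rate they obtain varies with the true value of $\beta$. This suggests a question
about the model rather than about one estimator.
\begin{quote}
\textit{Can the best possible rate depend on the true value of the relative risk
parameter, and if so, through which property of that value?}
\end{quote}

We know of no earlier answer. The closest results are the following. Chen, Gu
and Kwon (2025) rule out polynomial rates for a linear projection coefficient on
a non-analytic function of a mismeasured variable; there the function is known
and the model does not restrict the law of the response. Johnstone and Raimondo
(2004) show that rates in periodic boxcar deconvolution depend on Diophantine
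properties of the width of the boxcar; there the number in question is a known
feature of the noise. In complex analysis, Coman and Poletsky (2010) show that
the size of polynomials along the curve $(e^x,e^{\beta x})$ is governed by the
continued fraction of $\beta$. Their estimates have a precision of
$e^{O(N^2)}$ in degree $N$, whereas our local rate requires $e^{O(N\log N)}$.

\subsection{Our results}

We answer the question in model \eqref{model}--\eqref{error} with $Z$ bounded.
Put
\begin{equation}\label{phipsi}
\varphi_n=\log n\,\sqrt{\frac{\log_3n}{\log_2n}},\qquad
\psi_n=\frac{(\log n)^{1/3}(\log_2n)^{4/3}}{(\log_3n)^{1/3}},
\end{equation}
where $\log_2n=\log\log n$ and $\log_3n=\log\log\log n$. For Gaussian errors,
the minimax risk for $\beta$ on a fixed interval is $e^{-\Theta(\varphi_n)}$.
Near almost every $\beta$ it is $n^{-1/2}e^{\Theta(\psi_n)}$. At rational values
the rate $n^{-1/2}$ is attained, and the hardest values lie very close to them.
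For noninteger $\beta$ all the functions $f_\beta$ have a branch point at the
same place, so smoothness in $z$ does not explain these differences.

The arithmetic enters as follows. With $V=1+Z$, the data carry information on
the mixed moments
$$\E\big[(\gamma V^\beta)^jV^k\big]=\gamma^j\,\E\big[V^{j\beta+k}\big].$$
These are values of one unknown entire function at the points $j\beta+k$. A
change of $\beta$ can be hidden by a change of that function to an extent that
depends on how these points are spread.

The statistical tools are classical: minimum distance estimation (Wolfowitz
(1957)), two-point bounds (see Donoho and Liu (1991)) and moment matching
(Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2020)). The polynomial of
Section \ref{sec:unif} is a Hermite--Pad\'e form for binomial functions, of the
kind used by Mahler (1931). What we add is a sign property of that form away
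from its curve, and matching sampling and interpolation estimates on the set of
points $j\beta+k$.

Section 2 gives the assumptions. Section 3 presents the estimator and its risk,
and Section 4 the lower bounds. Sections 5 and 6 contain examples and comments.
Proofs are in Section 7, and four analytic lemmas are in the Appendix.

\section{Model, assumptions and notations}

We observe $n$ independent copies $(X_i,D_i,U_i)$ of $(X,D,U)$, where
$X=\min(T,T^c)$, $D=\ind_{T\le T^c}$ and $T^c$ is a censoring time. Let
$Y_i(t)=\ind_{X_i\ge t}$ and $N_i(t)=\ind_{X_i\le t,D_i=1}$.

\medskip\noindent\textbf{Model assumptions}
\begin{itemize}
\item[$(\mathbf A_1)$] The pair $(T,Z)$, the error $\varepsilon$ and the time
$T^c$ are independent. The law of $\varepsilon$ is known. The law of $T^c$ is
fixed but unknown, with $T^c\le\tau$ and $\mathbb P(T^c=\tau)>0$.
\item[$(\mathbf A_2)$] The hazard is \eqref{model}, with $\eta$ positive and
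continuous on $[0,\tau]$. The parameter $\theta$ lies in $\B\times\Gamma$, where
$\B=[\underline\beta,\overline\beta]$ and $\Gamma$ are compact intervals of
$(0,\infty)$.
\item[$(\mathbf A_3)$] The law $G$ of $\log(1+Z)$ belongs to the set $\G$ of laws
on $[0,b]$ with variance at least $v_0$. Here $b>0$ and $0<v_0<b^2/12$ are fixed.
\end{itemize}
The variance bound is needed to separate $\beta$ from $\gamma$. After the time
change $t\mapsto\int_0^t\eta$, we may and do assume that $\eta\equiv1$.

\medskip\noindent\textbf{Notations.}
We write $f_\varepsilon^*(u)=\E e^{iu\varepsilon}$, and $\|y\|$ for the distance
from $y$ to $\mathbb Z$. The Laplace transform of a measure $m$ is
$s\mapsto\int e^{sx}m(dx)$. The letters $c,C$ denote positive constants that may
change from line to line. They depend on the fixed quantities of
$(\mathbf A_1)$--$(\mathbf A_3)$ and on those fixed in the statement being
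proved. A positive sequence is $\Theta(a_n)$ if it lies between $ca_n$ and $Ca_n$
for large $n$.

\medskip\noindent\textbf{Diophantine condition.}
A number $\beta$ satisfies $(\mathbf D_{\mu,Q})$ if
$$\|q\beta\|\ge(2q)^{-\mu}\quad\text{for all integers }1\le q\le Q.$$
It is \emph{Diophantine} if it satisfies $(\mathbf D_{\mu,\infty})$ for some
$\mu$, that is, if it is irrational and not a Liouville number. Almost all
numbers, and all real algebraic irrationals, are Diophantine. If $\beta^0$
satisfies $(\mathbf D_{\mu,\infty})$ and $\alpha>0$, then for large $n$
\begin{equation}\label{stable}
|\beta-\beta^0|\le n^{-\alpha}\ \Longrightarrow\ \beta\text{ satisfies }
(\mathbf D_{\mu+1,\log n}).
\end{equation}

\section{Construction and study of the estimator}

\subsection{Construction}

Fix $0<u_0\le e^{-b}$ such that $|f^*_\varepsilon|\ge1/2$ on $[-u_0,u_0]$. This
is possible for every error law. On $[0,\tau]\times[-u_0,u_0]$, define
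$$\Phi_{\theta,G}(t,u)=\E\big[\ind_{T\ge t}\,e^{iu(1+Z)}\big]
=\int\exp\{-t\gamma e^{\beta x}+iue^x\}\,G(dx),$$
and let $\|\cdot\|_1$ be the $\mathbb L_1$ norm on that rectangle. Let
$\overline Y=\sum_iY_i$, and let
$\wh\Lambda(t)=\sum_i\int_0^tdN_i/\overline Y$ be the Nelson--Aalen estimator.
With $0/0=0$, we estimate $\Phi_{\theta,G}$ by
$$\wh\Phi(t,u)=e^{-\wh\Lambda(t)}\,
\frac{\sum_{j=1}^nY_j(t)e^{iu(1+U_j)}}{f^*_\varepsilon(u)\,\overline Y(t)} .$$
The estimator $\wh\theta=(\wh\beta,\wh\gamma)$ is the first component of a pair
$(\wh\theta,\wh G)$ such that
\begin{equation}\label{est}
\|\wh\Phi-\Phi_{\wh\theta,\wh G}\|_1\le
\inf_{\theta\in\B\times\Gamma,\ G\in\G}\|\wh\Phi-\Phi_{\theta,G}\|_1+n^{-1/2}.
\end{equation}
A measurable choice is obtained by searching a countable dense family. The
construction involves no bandwidth and no arithmetic information.

\subsection{Asymptotic properties}

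\begin{theo}\label{th:upper}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, with any error law. The following
bounds hold for large $n$, uniformly in $\gamma\in\Gamma$ and $G\in\G$.

\noindent\textbf{1)} For all $\beta\in\B$,
$\E|\wh\theta-\theta|\le e^{-c\varphi_n}$.

\noindent\textbf{2)} Let $\beta^0\in\B$ be Diophantine and let $\alpha>0$. For all
$\beta\in\B$ with $|\beta-\beta^0|\le n^{-\alpha}$,
$$\E|\wh\theta-\theta|\le n^{-1/2}e^{C\psi_n}.$$

\noindent\textbf{3)} Let $p/q\in\B$ be rational. For all $\beta\in\B$,
$\E|\wh\theta-\theta|\le C(n^{-1/2}+|\beta-p/q|)$.
\end{theo}

\section{Lower bounds and minimax rates}

In this section $\varepsilon$ is centered Gaussian with variance
$\sigma_\varepsilon^2>0$. Fix $\gamma\in\Gamma$ and a law $G^0$ on $[0,b]$ whose
density is bounded below and whose variance exceeds $v_0$, for instance the
uniform law. We call two sequences $\beta_n$ and $\wt\beta_n$
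\emph{indistinguishable} if there are laws $\wt G_n\in\G$ such that the total
variation distance between the laws of the $n$-sample under
$(\beta_n,\gamma,G^0)$ and under $(\wt\beta_n,\gamma,\wt G_n)$ tends to $0$.

\begin{theo}\label{th:lower}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, with Gaussian errors.

\noindent\textbf{1)} Let $\beta^0$ be a Diophantine interior point of $\B$. For
some $c>0$, $\beta^0$ and $\beta^0+n^{-1/2}e^{c\psi_n}$ are indistinguishable.

\noindent\textbf{2)} Let $p/q$ be a rational interior point of $\B$. There are
$m_0$ and $C$ such that, for all integers $m_n\in[m_0,\log_2n]$ and all
$0<\delta_n\le n^{-2/m_n}$, the sequences
$$\beta_n=\frac pq+\delta_n\quad\text{and}\quad
\wt\beta_n=\beta_n+\delta_n\exp\Big\{-Cm_n\log m_n\,\frac{\log n}{\log_2n}\Big\}$$
are indistinguishable.
\end{theo}

For $I\subset\B$, define the minimax risk
$$\mathcal R_n(I)=\inf_{\check\beta}\ \sup_{\beta\in I,\ \gamma\in\Gamma,\ G\in\G}
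\E|\check\beta-\beta| ,$$
where the infimum is over all estimators.

\begin{cor}\label{cor}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, with Gaussian errors. Let
$0<\alpha<1/2$ and let $\beta^0$ be interior to $\B$. Then $\mathcal R_n$ is
given by Table \ref{tab}, and $\wh\beta$ attains each of the three rates.
\end{cor}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}\hline
Set $I$ of values of $\beta$ & $\mathcal R_n(I)$\\\hline\hline
any fixed interval of positive length & $\exp\{-\Theta(\varphi_n)\}$\\\hline
$|\beta-\beta^0|\le n^{-\alpha}$, $\beta^0$ Diophantine &
$n^{-1/2}\exp\{\Theta(\psi_n)\}$\\\hline
$|\beta-\beta^0|\le n^{-\alpha}$, $\beta^0$ rational & $n^{-\alpha+o(1)}$\\\hline
\end{tabular}
\medskip
\caption{Minimax rates, with $\varphi_n$ and $\psi_n$ as in \eqref{phipsi}.}
\label{tab}
\end{table}

\section{Examples}

The errors are Gaussian, and the values considered are interior to $\B$.

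\begin{exem}\textbf{Square root risk.}
At $\beta=1/2$, the estimator $\wh\theta$ is $\sqrt n$-consistent. Yet
$1/2+n^{-1/10}$ is indistinguishable from values at distance $n^{-1/10-o(1)}$.
Over the neighbourhood of radius $n^{-1/10}$, no estimator improves on the
constant $1/2$ by a power of $n$. The same happens at $\beta=1$, where $f_\beta$
is linear.
\end{exem}

\begin{exem}\textbf{A typical exponent.}
At $\beta=\sqrt2$, and at almost every $\beta$, the parametric rate is not
locally attainable. The loss $e^{\Theta(\psi_n)}$ is larger than every power of
$\log n$ and smaller than every power of $n$.
\end{exem}

\begin{exem}\textbf{Liouville exponents.}
These cannot be included in part 2 of Theorem \ref{th:upper}. Let $O_k$ be the
set of $\beta$ for which, for some $n\ge k$, there is an alternative at distance
at least $n^{-1/k}$ whose $n$-sample law is within $1/k$ in total variation of
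the one under $(\beta,\gamma,G^0)$. Apply part 2 of Theorem \ref{th:lower} with a
fixed $m\ge\max(m_0,3k)$. For each $p/q$ and all large $n$, the set $O_k$
contains $p/q+(n^{-2/m}/2,\,n^{-2/m})$. So $O_k$ contains a dense open set. By
Baire's theorem, a generic $\beta$ is indistinguishable, along a subsequence,
from values at distance $n^{-o(1)}$.
\end{exem}

\section{Comments}

First, the rates are also those of confidence sets, so they are not an effect of
superefficiency. Consider the set of $\beta$ for which
$\|\wh\Phi-\Phi_{\theta,G}\|_1\le tn^{-1/2}$ for some $(\gamma,G)$. By Lemma
\ref{lem:Phi}, its level is at least $1-C/t$ over the whole model. When the true
pair satisfies this inequality, Proposition \ref{prop} bounds the diameter of
the set by the rates of Theorem \ref{th:upper}. Conversely, a set of level
$1-\alpha$ contains two indistinguishable values with probability at least
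$1-2\alpha-o(1)$.

Second, assuming finitely many derivatives for the density of $Z$ does not help.
In the proof of Theorem \ref{th:lower}, the density of $\wt G_n-G^0$ tends
uniformly to $0$ together with any fixed number of its derivatives.

Third, here is an informal explanation of the exponent $1/3$. The Laplace
transform of a perturbation of $G$ behaves like a polynomial of degree
$K\asymp\log n/\log_3n$ on $[0,K/\log_2n]$. Near a small $s$, such a polynomial
can oscillate about $(K\log_2n/s)^{1/2}$ times per unit length. The points
$j\beta+k$ have density of order $s$. They can therefore be matched up to
$N\asymp(K\log_2n)^{1/3}$ and no further. Estimating a moment of order $N$ costs
a factor $e^{\Theta(N\log N)}$, and $N\log N\asymp\psi_n$.

Lastly, we state the limits of the results. The lower bounds use a known
baseline hazard, so they hold in every larger model. The upper bounds use a
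bounded covariate and a baseline known up to scale. We do not determine the
constants in the exponents, nor the exact rate at each Liouville number.

\section{Proofs}

For large $L$ we write $\ell=\log L$ and
$$\varphi(L)=L\sqrt{\log\ell/\ell},\qquad
\psi(L)=L^{1/3}\ell^{4/3}(\log\ell)^{-1/3}.$$
Both functions are eventually increasing, and $\varphi_n=\varphi(\log n)$,
$\psi_n=\psi(\log n)$. The quantities $m,K,N,R$ are chosen anew in each proof.

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lem}\label{lem:Phi}
Uniformly in $(\theta,G)$, $\E\|\wh\Phi-\Phi_{\theta,G}\|_1\le Cn^{-1/2}$.
\end{lem}

\begin{proof}
Fix $(t,u)$. The variable $\overline Y(t)$ is binomial with success probability
at least $c$. Hence $\mathbb P(\overline Y(t)=0)\le e^{-cn}$ and
$\E[\ind_{\overline Y(t)>0}/\overline Y(t)]\le C/n$. Let $\Lambda$ be the
marginal cumulative hazard of $T$; its derivative is bounded. The martingale
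$\wh\Lambda(t)-\int_0^t\ind_{\overline Y>0}d\Lambda$ has variance
$\int_0^t\E[\ind_{\overline Y>0}/\overline Y]d\Lambda$ (Andersen et al. (1993,
Section IV.1)). Thus $\E|e^{-\wh\Lambda(t)}-e^{-\Lambda(t)}|\le Cn^{-1/2}$.

Given the $Y_j(t)$, the ratio in $\wh\Phi$ is an average of $\overline Y(t)$
independent variables bounded by $2$. By $(\mathbf A_1)$ their mean is
$e^{\Lambda(t)}\Phi_{\theta,G}(t,u)$. So
$\E|\wh\Phi(t,u)-\Phi_{\theta,G}(t,u)|\le Cn^{-1/2}$, and we integrate.
\end{proof}

The main step is deterministic.

\begin{prop}\label{prop}
Let $(\theta,G)$ and $(\wt\theta,\wt G)$ belong to $(\B\times\Gamma)\times\G$,
with $\|\Phi_{\theta,G}-\Phi_{\wt\theta,\wt G}\|_1\le\epsilon$. Put
$$h=\wt\beta-\beta,\quad\kappa=\log(\wt\gamma/\gamma),\quad\Delta=|h|+|\kappa|,
\quad L=\log(1/\epsilon).$$
\begin{itemize}
\item[(i)] For all integers $p,q\ge1$ with $p/q\le\overline\beta+1$,
$\Delta\le C^q|\beta-p/q|+(2q)^{Cq}\epsilon$, where $C$ does not depend on $p,q$.
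\item[(ii)] If $\epsilon$ is small enough, $\Delta\le e^{-c\varphi(L)}$.
\item[(iii)] If $\beta$ satisfies $(\mathbf D_{\mu,L})$ and
$\epsilon\le\epsilon_0(\mu)$, then $\Delta\le\epsilon\,e^{C\psi(L)}$.
\end{itemize}
\end{prop}

By \eqref{est}, the proposition applies to $(\wt\theta,\wt G)=(\wh\theta,\wh G)$
with $\epsilon=2\|\wh\Phi-\Phi_{\theta,G}\|_1+n^{-1/2}$. We have
$\E\epsilon\le Cn^{-1/2}$, $L\le\log n$ and
$|\wh\theta-\theta|\le C\Delta\le C$. Part 3 of the theorem follows from (i).
Part 1 follows from (ii), since $\mathbb P(\epsilon>n^{-1/4})\le Cn^{-1/4}$. For
part 2, \eqref{stable} and (iii) give $\Delta\le C\epsilon\,e^{C\psi_n}$, a bound
which is trivial when $\epsilon>\epsilon_0$. We then take expectations.
\hfill$\Box$

\subsection{Moments, and proof of Proposition \ref{prop} (i)}

Let $w(t)=\exp\{-1/(1-t^2)\}\ind_{|t|<1}$. Cauchy's estimates give the classical
bound $\|w^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Put $w_1(t)=w(2t/\tau-1)$,
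$w_2(u)=w(u/u_0)$ and
$$G_W(dx)=\Big(\int e^{-t\gamma e^{\beta x}}w_1(t)dt\Big)
\Big(\int\cos(ue^x)w_2(u)du\Big)G(dx).$$
Since $u_0e^b\le1$, we have $cG\le G_W\le CG$. Let $M$ be the Laplace transform
of $G_W$. Define $\wt G_W$ and $\wt M$ in the same way from $(\wt\theta,\wt G)$.
Integration by parts gives
$$\iint\Phi_{\theta,G}(t,u)\,w_1^{(j)}(t)\,w_2^{(k)}(u)\,dt\,du
=(-i)^k\gamma^jM(j\beta+k).$$
Consequently, for all integers $j,k\ge0$,
\begin{equation}\label{mom}
|e^{j\kappa}\wt M(j\wt\beta+k)-M(j\beta+k)|\le\epsilon\,C^{j+k+1}(j!\,k!)^2 .
\end{equation}
The left side is also at most $C^{j+k+1}$. Using \eqref{mom} when $j+k\le L$ and
this trivial bound otherwise, we get for small $\epsilon$
\begin{equation}\label{mom2}
|e^{j\kappa}\wt M(j\wt\beta+k)-M(j\beta+k)|\le\epsilon\,L^{3(j+k+1)} .
\end{equation}
For $s\ge0$, the probability $e^{sx}\wt G_W(dx)/\wt M(s)$ is at least
$ce^{-bs}\wt G$. Its mean and variance are the first two derivatives of
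$\log\wt M$, so
\begin{equation}\label{var}
\wt M(s)\ge c,\qquad0\le(\log\wt M)'(s)\le b,\qquad
(\log\wt M)''(s)\ge ce^{-bs}.
\end{equation}

To prove (i), write $\varrho=C^q|\beta-p/q|+(2q)^{Cq}\epsilon$, where $C$ may
increase from one occurrence to the next. Let $k\in\{0,1\}$, and apply
\eqref{mom} to the pairs $(q,k)$ and $(0,p+k)$. Both $M$ and $\wt M$ vary by at
most $C^q|\beta-p/q|$ between $p+k$ and $q\beta+k$. Hence
$|e^{q\kappa}\wt M(q\wt\beta+k)-\wt M(q\beta+k)|\le\varrho$. Both terms are at
least $c^q$, so
$$\Big|q\kappa+\int_{q\beta}^{q\wt\beta}(\log\wt M)'(s+k)\,ds\Big|\le\varrho,
\qquad k=0,1.$$
Subtracting the two relations and using \eqref{var} gives $|h|\le\varrho$. Either
relation then gives $|\kappa|\le\varrho$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop} (ii)}\label{sec:unif}

We construct a polynomial that is very small on the curve
$x\mapsto(\gamma e^{\beta x},e^x)$ and much larger on the curve of $\wt\theta$.
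Let
$$m=\lfloor\sqrt{\ell/\log\ell}\rfloor,\qquad R=\lfloor L/(30\ell)\rfloor .$$
Both $L/m$ and $Rm\log m$ are of order $\varphi(L)$.

\medskip\noindent\textbf{Choice of a fraction.}
There are an irreducible fraction $p/q$ and a multiple $d$ of $2q$ such that
\begin{equation}\label{farey}
m/4\le d\le2m,\qquad|\delta|\le1/(qd),\quad\text{where }\delta=\beta-p/q .
\end{equation}
Indeed, let $q_1\le q_2$ be the denominators of two consecutive Farey fractions
of order $m$ enclosing $\beta$. Then $m/2<q_2\le m$, and the two fractions are
$1/(q_1q_2)$ apart. If $q_2\ge2q_1$, take $q=q_1$ and
$d=2q\lfloor q_2/(2q)\rfloor$. Otherwise, since
$1/(q_1q_2)\le1/(2q_1^2)+1/(2q_2^2)$, one of the two fractions satisfies
$|\delta|\le1/(2q^2)$, and we take $d=2q$.

If $|\delta|\le e^{-L/(30m)}$, then (i) gives the result. We now assume that
$|\delta|>e^{-L/(30m)}$.

\medskip\noindent\textbf{The polynomial.}
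Put $i_0=dp$ and $i_1=i_0+qR-1$. For $i_0\le i\le i_1$, define the block
$$S_i=\{j\beta+k:\ 0\le j<d,\ k\in\mathbb Z,\ jp+kq=i\}.$$
Its points are of the form $i/q+j\delta$, and their number $d/q$ is even. By
\eqref{farey}, $S_i$ lies to the left of $S_{i+1}$, and any two points of
$S=\bigcup_iS_i$ are at least $|\delta|$ apart. The set $S$ has $K=dR$ points,
has diameter less than $R$, and lies in $[0,2R]$. For each $j$, the index $k$
runs over $R$ consecutive integers of $[0,2R]$.

Let $\omega(s)=\prod_{\nu\in S}(s-\nu)$ and
$$P(\lambda,v)=\sum_{\nu=j\beta+k\in S}\frac{(\lambda/\gamma)^jv^k}{\omega'(\nu)} .$$
Lemma \ref{lem:prod}, applied for each $j$, gives
\begin{equation}\label{coef}
|\omega'(\nu)|\ge|\delta|^d(cR)^K,\qquad\nu\in S .
\end{equation}
For a finite set $S'\subset\R$, denote by $[S']f$ the divided difference of $f$
on $S'$. It equals $f^{(r)}(\xi)/r!$ for some $\xi$ in the convex hull of $S'$,
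where $r=|S'|-1$. Since $P(\gamma e^{\beta x},e^x)=[S]e^{xs}$ and $K\ge mR/4$,
for $x\in[0,b]$ we have
\begin{equation}\label{small}
|P(\gamma e^{\beta x},e^x)|\le\varrho:=\frac{e^{4bR}\,b^{K-1}}{(K-1)!}
\le\Big(\frac C{mR}\Big)^K .
\end{equation}

\medskip\noindent\textbf{The polynomial on the second curve.}
We claim that, for $x\in[0,b]$,
\begin{equation}\label{large}
|P(\wt\gamma e^{\wt\beta x},e^x)|\ge c^mR^{-K}|\kappa+hx|-\varrho .
\end{equation}
Put $z=\kappa+hx$, $y=z/\delta$, $\zeta=x+y$ and $\sigma_i=e^{-yi/q}$. For
$\nu=j\beta+k\in S_i$ we have $j=(\nu-i/q)/\delta$. Therefore
$$\wt P:=P(\wt\gamma e^{\wt\beta x},e^x)
=\sum_i\sigma_i\sum_{\nu\in S_i}\frac{e^{\zeta\nu}}{\omega'(\nu)} .$$
For $i>i_0$, let $S_i^-=\bigcup_{i'<i}S_{i'}$ and $S_i^+=S\setminus S_i^-$. Both
sets have even cardinality.

Suppose first that $\zeta\ge0$. Summation by parts gives
$$\wt P=\sigma_{i_1}[S]e^{\zeta s}+\sum_{i>i_0}(\sigma_{i-1}-\sigma_i)\,
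[S_i^-]\frac{e^{\zeta s}}{\prod_{\nu\in S_i^+}(\nu-s)} .$$
To the left of $S_i^+$, each factor of the last function has nonnegative
derivatives of all orders. So every divided difference in this formula is
nonnegative, and every term of the sum has the sign of $y$. If $y\ge0$, the first
term has that sign too. If $y<0$, then $|y|\le b$ and $\zeta\le b$, so the first
term is at most $\varrho$.

It thus suffices to bound from below the term $i=i_0+1$. In Leibniz' formula,
keep only the term where all derivatives fall on one factor $1/(\nu-s)$. The
divided difference is then at least $e^{\zeta\xi}R^{-K}$, where
$\xi=i_0/q+j^*\delta$ for some real $j^*\in[0,d]$. Moreover
$$|\sigma_{i_0}-\sigma_{i_0+1}|\,e^{\zeta\xi}=|1-e^{-y/q}|\,e^{x\xi+zj^*}
\ge(1-e^{-|z|})\,e^{-Cd}\ge c^m|z| ,$$
because $|y|/q\ge|z|$ and $|z|\le C$. This proves \eqref{large} when $\zeta\ge0$.

Suppose now that $\zeta<0$, so that $y<0$. We write instead
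$$\wt P=\sigma_{i_0}[S]e^{\zeta s}+\sum_{i>i_0}(\sigma_i-\sigma_{i-1})\,
[S_i^+]\frac{e^{\zeta s}}{\prod_{\nu\in S_i^-}(s-\nu)} .$$
All coefficients are positive. Each divided difference has odd order and is
applied to a completely monotone function, so all terms are negative. As before,
the term $i=i_1$ has modulus at least $(1-e^{y/q})e^{x\xi+zj^*}R^{-K}$, now with
$\xi=i_1/q+j^*\delta$. This is at least $c^m|z|R^{-K}$, and \eqref{large} is
proved.

\medskip\noindent\textbf{Conclusion.}
The polynomial $P^2$ has total degree at most $5R$. By \eqref{mom2} and
\eqref{coef},
$$\Big|\int P^2(\wt\gamma e^{\wt\beta x},e^x)\,d\wt G_W
-\int P^2(\gamma e^{\beta x},e^x)\,dG_W\Big|^{1/2}
\le\epsilon^{1/2}L^{9R}K|\delta|^{-d}(cR)^{-K}.$$
By $(\mathbf A_3)$, $\int(\kappa+hx)^2d\wt G_W\ge c\Delta^2$. Combining these two
bounds with \eqref{small} and \eqref{large}, we obtain
$$\Delta\le(C/m)^K+C^K\epsilon^{1/2}L^{9R}|\delta|^{-d}.$$
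Here $L^{9R}\le e^{3L/10}$, $|\delta|^{-d}\le e^{L/15}$ and $K=o(L)$. The second
term is therefore at most $e^{-L/10}$. The first is at most
$e^{-cRm\log m}\le e^{-c\varphi(L)}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop} (iii)}

We may assume that $\Delta\ge\epsilon$. By (ii), $\Delta\le e^{-c\varphi(L)}$. Put
$$D=M-\wt M,\qquad H=\kappa\wt M+h\wt M',$$
so that $|H(z)|\le C\Delta e^{b|z|}$ on $\mathbb C$. For $\nu=j\beta+k$ with
$j,k\ge0$, Taylor's formula gives
$$e^{j\kappa}\wt M(j\wt\beta+k)=\int e^{\nu x+j(\kappa+hx)}d\wt G_W
=\wt M(\nu)+jH(\nu)+O(\Delta^2C^{j+k+1}).$$
We have $j+k\le C\nu$. So by \eqref{mom2} there is $C_1\ge3b$ such that, with
$a=C_1\ell$,
\begin{equation}\label{nodes}
|D(\nu)-jH(\nu)|\le(\epsilon+\Delta^2)e^{a(\nu+1)},\qquad
|D(\nu)|\le\Delta e^{a(\nu+1)} .
\end{equation}
Let $K=\lceil L/\log\ell\rceil$ and $N=\lceil B(aK)^{1/3}\rceil$, where the
constant $B$ is chosen below. Then $N\ell\asymp\psi(L)$ and $\log N\asymp\ell$.
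Let $c_2$ be the constant of Lemma \ref{lem:samp}, which applies since $N\le L$.

\medskip\noindent\textbf{Step 1: a bound on $D$ in a disc.}
We show that
\begin{equation}\label{disc}
|D(z)|\le\Delta\exp\{CN\ell+c_2N^2/2\},\qquad|z|\le5N .
\end{equation}
Let $F(z)=D(z)e^{-az}$ and $\Xi=\max\{\Delta,\sup_{s\ge0}|F(s)|\}$, which is
finite. Since $\Xi\ge e^{-L}\ge(eb/a)^K$ and $5N\le K/a$, Lemma \ref{lem:growth}
gives
\begin{equation}\label{tube}
|F(z)|\le\Xi\,e^{\varrho N^2}\quad\text{if }\operatorname{dist}(z,\R_+)\le5N .
\end{equation}
Here $\varrho=C_0B^{-3/2}$, and $C_0$ does not depend on $B$. By \eqref{nodes},
\eqref{tube} and Lemma \ref{lem:samp}, for all $s\ge2N$,
$$|F(s)|\le\Xi_1:=\Delta e^{CN\ell}+\Xi\,e^{(\varrho-c_2)N^2}.$$

In the domain $\{|z|<4N\}\setminus[2N,3N]$, the harmonic measure of the slit seen
from any point of $[0,2N)$ is at least some $\vartheta\in(0,1)$. By scaling,
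$\vartheta$ is an absolute constant. If $\Xi>\Xi_1$, then $\Xi$ is the maximum of
$|F|$ on $[0,2N]$, and the two-constants theorem gives
$\Xi\le\Xi_1^\vartheta(\Xi e^{\varrho N^2})^{1-\vartheta}$. Hence in all cases
$\Xi\le\Xi_1e^{\varrho N^2/\vartheta}$.

Choose $B$ so large that $\varrho(1+1/\vartheta)\le c_2/2$. The term containing
$\Xi$ on the right is then at most $\Xi/2$. So
$\Xi\le2\Delta e^{CN\ell+\varrho N^2/\vartheta}$, and \eqref{tube} gives
\eqref{disc}.

\medskip\noindent\textbf{Step 2: two difference equations.}
Define the entire functions
\begin{align*}
f_1(z)&=D(z+1)H(z)-D(z)H(z+1),\\
f_2(z)&=\{D(z+\beta)-H(z+\beta)\}H(z)-D(z)H(z+\beta).
\end{align*}
Replacing $\nu$ by $\nu+1$ leaves $j$ unchanged, while replacing it by
$\nu+\beta$ increases $j$ by one. By \eqref{nodes}, both functions are therefore
at most $\Delta(\epsilon+\Delta^2)e^{CN\ell}$ in modulus at the points
$\nu=j\beta+k\le4N$. By \eqref{disc}, they are at most
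$\Delta^2e^{CN\ell+c_2N^2/2}$ for $|z|\le9N/2$. Lemma \ref{lem:samp} now yields,
for $s\in[2N,3N]$,
\begin{equation}\label{f12}
|f_1(s)|+|f_2(s)|\le\Delta^2\big(\epsilon/\Delta+\Delta+e^{-c_2N^2/2}\big)
e^{CN\ell}.
\end{equation}

\medskip\noindent\textbf{Step 3: these equations are incompatible.}
By \eqref{var}, the function $H/\wt M=\kappa+h(\log\wt M)'$ is monotone, and it
varies by at least $|h|e^{-CN}$ over the middle third of $[2N,3N]$. So its modulus
is at least $|h|e^{-CN}/2$ throughout one of the two outer thirds, which we call
$J$. Since $|\kappa|\le|H/\wt M|+b|h|$ and $\wt M\ge c$, it follows that
$|H|\ge\Delta e^{-CN}$ on $J$.

Put $Q=D/H$ on $J$. By \eqref{f12}, whenever the arguments lie in $J$,
$$|Q(s+1)-Q(s)|+|Q(s+\beta)-Q(s)-1|\le\rho:=
\big(\epsilon/\Delta+\Delta+e^{-c_2N^2/2}\big)e^{CN\ell}.$$
Let $s_0$ be the left end of $J$. Any continuous function satisfies
$$\int_{s_0}^{s_0+1}\{Q(s+\beta)-Q(s)\}ds=\int_{s_0}^{s_0+\beta}\{Q(s+1)-Q(s)\}ds .$$
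Hence $1\le(1+\beta)\rho$. The last two terms of $\rho$ tend to $0$, because
$N\ell=o(\varphi(L))$ and $\ell=o(N)$. We conclude that
$\Delta\le\epsilon\,e^{CN\ell}\le\epsilon\,e^{C\psi(L)}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}

From now on $L=\log n$, and $M$ and $\wt M$ denote the Laplace transforms of
$G^0$ and $\wt G$ themselves. Put
$$\Delta_{jk}=\wt M(j\wt\beta+k)-M(j\beta+k).$$
Let $\chi^2$ be the chi-square divergence of the law of one observation under
$(\wt\beta,\gamma,\wt G)$ from its law under $(\beta,\gamma,G^0)$.

\begin{lem}\label{lem:chi}
We have $\displaystyle\chi\le\sum_{j,k\ge0}C^{j+k+1}|\Delta_{jk}|/\sqrt{(j+k)!}$.
\end{lem}

\begin{proof}
The observation is a function of $(\min(T,\tau),\ind_{T\le\tau},1+U)$ and of the
independent variable $T^c$, so it suffices to treat this triple. Its density at
$(t,d,u)$ is $\int\lambda^de^{-t\lambda}f_\varepsilon(u-v)\,G^0(dx)$, where
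$v=e^x$, $\lambda=\gamma e^{\beta x}$ and $f_\varepsilon$ is the Gaussian
density. The dominating measure for $(t,d)$ is finite, and the density is at
least $\pi(u)=c\exp\{-u^2/(2\sigma_\varepsilon^2)-C|u|\}$.

Expand the integrand in powers of $\lambda$ and $v$. The coefficient of
$\lambda^jv^k$ has modulus at most
$C^{j+1}|f_\varepsilon^{(k)}(u)|/(j!\,k!)$. Cauchy's estimate on a circle of radius
$r=\sqrt{k+1}$ gives
$$|f_\varepsilon^{(k)}(u)|/k!\le Cr^{-k}
\exp\{(-u^2+2r|u|+r^2)/(2\sigma_\varepsilon^2)\}.$$
So the norm of $f_\varepsilon^{(k)}/k!$ in $\mathbb L_2(du/\pi(u))$ is at most
$C^{k+1}/\sqrt{k!}$. We conclude by Minkowski's inequality and
$j!\,k!\ge2^{-j-k}(j+k)!$.
\end{proof}

The divergence between the $n$-samples is $(1+\chi^2)^n-1$, so it suffices to
obtain $n\chi^2\to0$. In both parts we take $\wt G=G^0+\phi(x)dx$, where $\phi$
is given by Lemma \ref{lem:pert} for a real polynomial $P$. Thus
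$\wt M=M+PB_K$. If $P(0)=0$ and $\|\phi\|_\infty\to0$, then $\wt G\in\G$ for
large $n$.

\begin{center}\textbf{Proof of 1)}\end{center}

Let $\beta=\beta^0$ and $\wt\beta=\beta+h$, with $0<h\le n^{-1/3}$. Put
$$K=\Big\lfloor\frac L{8\log\ell}\Big\rfloor,\qquad R=\frac K{c_3\ell},\qquad
N=\lfloor c_4(K\ell)^{1/3}\rfloor ,$$
where $c_3=1/(36(1+\overline\beta))$ and $c_4$ is chosen below. Let
$J=\lceil4N/\min(1,\underline\beta)\rceil$,
$$S=\{j\wt\beta+k:0\le j,k\le J\},\qquad\omega(s)=\prod_{\nu\in S}(s-\nu).$$
The set $S$ lies in $[0,CN]$ and contains all points $j\wt\beta+k\le4N$. By
\eqref{stable} its $(J+1)^2$ points are distinct. By \eqref{stable} and Lemma
\ref{lem:prod},
$$|\omega'(\nu)|\ge\{(2J)^{-\mu-1}2^{-J}J!\}^{J+1}\ge(cN)^{|S|-1},\qquad\nu\in S.$$
For $\nu=j\wt\beta+k\le N$, put $y_\nu=M(j\beta+k)-M(\nu)$. Then
$|y_\nu|\le hC^N$. Hence, for a constant $C_2$ that does not depend on $c_4$,
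\begin{equation}\label{lagr}
\sum_{\nu\le N}|y_\nu|\,\Big|\frac{\omega(s)}{\omega'(\nu)(s-\nu)}\Big|
\le h\,(2+|s|/N)^{C_2N^2},\qquad s\in\mathbb C .
\end{equation}

We damp this growth by a power of the Dirichlet kernel. Let $k_0$ be the largest
odd integer not exceeding $\sqrt{R/N}$, a quantity which tends to infinity. The
relation
$$E(R\sin^2t)=\frac{\sin(k_0t)}{k_0\sin t}$$
defines a polynomial $E$ of degree $(k_0-1)/2$. For large $n$ we have $E\ge4/5$
on $[0,N]$, and $|E(s)|\le\min\{1,\,1.1\sqrt{N/s}\}$ on $(0,R]$. Since $|E|\le1$
on $[0,R]$, Bernstein's lemma gives $|E(s)|\le\{4(1+|s|/R)\}^{k_0/2}$ on
$\mathbb C$. With $r=\lceil6C_2N^2\rceil$, define
$$P(s)=\sum_{\nu\in S,\ \nu\le N}\frac{y_\nu}{B_K(\nu)}
\Big(\frac{E(s)}{E(\nu)}\Big)^r\frac{\omega(s)}{\omega'(\nu)(s-\nu)} .$$
We have $rk_0/2\le4C_2c_4^{3/2}c_3^{-1/2}K$, and we choose $c_4$ so that this is
at most $K/2$. Since $|S|=o(K)$, the degree of $P$ is at most $K$. Also
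$P(0)=y_0=0$.

For $4N\le s\le R$ and $\nu\le N$, we have $|E(s)/E(\nu)|\le\sqrt{2N/s}$ and
$2+s/N\le(s/2N)^3$. As $B_K(\nu)\ge1$, \eqref{lagr} gives
\begin{equation}\label{mid}
|P(s)|\le h,\qquad4N\le s\le R .
\end{equation}
For complex $s$, use $2+|s|/N\le(R/N)(1+|s|/R)$ and $N^2\ell=o(K)$. This gives
\begin{equation}\label{far}
|P(s)|\le h\{4(1+|s|/R)\}^K .
\end{equation}
By \eqref{far} and Lemma \ref{lem:pert},
$\|\phi\|_\infty\le h(C\ell)^K\le n^{-1/3+1/8+o(1)}\to0$. For $s\ge R$,
\eqref{far} also gives $|P(s)|\le he^{3Ks/R}=hL^{3c_3s}$.

Now let $\nu=j\wt\beta+k$ with any $j,k\ge0$, so that
$\Delta_{jk}=P(\nu)B_K(\nu)+M(\nu)-M(j\beta+k)$. If $\nu\le N$, then
$\Delta_{jk}=0$ by construction. If $N<\nu\le4N$, then $P(\nu)=0$. If $\nu>4N$,
then $|P(\nu)|\le hL^{3c_3\nu}\le hL^{(j+k)/12}$, by \eqref{mid} and the last
bound. Thus, for $\nu>N$,
$$|\Delta_{jk}|\le h\,C^{j+k}L^{(j+k)/12}.$$
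For such pairs $j+k>N/(1+\overline\beta)\ge L^{1/3}$, so
$\sqrt{(j+k)!}\ge(cL^{1/6})^{j+k}$. Lemma \ref{lem:chi} gives
$\chi\le hL^{-cN}\le he^{-2c_5\psi_n}$, with $c_5>0$ independent of $h$. The
choice $h=n^{-1/2}e^{c_5\psi_n}$ makes $n\chi^2\to0$.

\begin{center}\textbf{Proof of 2)}\end{center}

We drop the index $n$ and take $m_0=\max(2,\lceil b\rceil)$. Write
$\beta=p/q+\delta$ and $\wt\beta=p/q+(1+\rho)\delta$, with $0<\rho\le1$. Put
$$R_1=\lceil4L/\ell\rceil,\qquad R=\lceil(1+p/q)R_1\rceil,\qquad K=m(qR+1).$$
For $0\le i\le qR$, let $s_i=i/q$ and
$$T_i(z)=M\Big(s_i+\frac{z-s_i}{1+\rho}\Big)-M(z).$$
Then $|T_i(z)|\le\rho C^R$ for $|z-s_i|\le1$. Since $R+1\le K/b$, Lemma
\ref{lem:pert} gives $|B_K|\ge C^{-R}$ on these discs.

Let $P$ be the polynomial of degree less than $K$ such that $P-T_i/B_K$ has a
zero of order at least $m$ at $s_i$, for every $i$. It is real, and
$P(0)=T_0(0)=0$. With $\omega(s)=\prod_i(s-s_i)^m$, Hermite's formula reads
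$$P(s)=\sum_i\frac1{2\pi\sqrt{-1}}\oint_{|z-s_i|=1/(3q)}
\frac{T_i(z)}{B_K(z)}\,\frac{\omega(z)-\omega(s)}{\omega(z)(z-s)}\,dz .$$
On the $i$-th circle,
$|\omega(z)|\ge\{(3q)^{-qR-1}\,i!\,(qR-i)!\}^m\ge(cR)^K$. For $|s|=R+2$ we have
$|\omega(s)|\le(CR)^K$ and $|z-s|\ge1$. By the maximum principle,
$|P(s)|\le\rho C^K$ for $|s|\le R$. Lemma \ref{lem:pert} then gives
$$\|\phi\|_\infty\le\rho\,(Cm)^K\le\rho\exp\{C_3\,m\log m\,L/\ell\}.$$
We take $\rho=\exp\{-2C_3\,m\log m\,L/\ell\}$, so that $\|\phi\|_\infty\to0$.

By construction, the entire function
$t\mapsto\wt M(s_i+(1+\rho)t)-M(s_i+t)$ has a zero of order at least $m$ at $0$.
It is bounded by $C^R$ for $|t|\le1$. If $j+k\le R_1$, then $\Delta_{jk}$ is its
value at $t=j\delta$, for $i=jp+kq\le qR$. Since $R_1\delta\le1$ and $m\le\ell$,
Schwarz's lemma gives
$$|\Delta_{jk}|\le C^R(R_1\delta)^m\le n^{-2+o(1)}.$$
For $j+k>R_1$ we use $|\Delta_{jk}|\le C^{j+k}$ and
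$\sqrt{R_1!}=n^{2+o(1)}$. Lemma \ref{lem:chi} gives $\chi\le n^{-2+o(1)}$.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

The upper bounds are those of Theorem \ref{th:upper}. If $\beta_n$ and
$\wt\beta_n$ are indistinguishable and lie in $I$, the sum of the two risks of any
estimator is at least $(1-o(1))|\wt\beta_n-\beta_n|$. The second line of the
table thus follows from part 1 of Theorem \ref{th:lower}. For the third line, use
part 2 with $\delta_n=n^{-\alpha}/2$ and a fixed $m\ge\max(m_0,2/\alpha)$. For the
first line, choose $p/q$ interior to $I$, and use part 2 with
$m_n=\lfloor\sqrt{\log_2n/\log_3n}\rfloor$ and $\delta_n=n^{-2/m_n}$. The
separation is then at least $e^{-C\varphi_n}$. \hfill$\Box$

\section{Appendix}

The two-constants theorem, the three-lines theorem and Bernstein's lemma on the
growth of polynomials are used in their standard forms; see Ransford (1995).

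\begin{lem}\label{lem:prod}
Let $y\in\R$. From $J+1$ consecutive integers, delete one that is nearest to $y$.
The product of the distances from $y$ to the others is at least $2^{-J}J!$.
\end{lem}

\begin{proof}
The $i+1$ nearest integers span a length of at least $i$. So the farthest of them
is at distance at least $i/2$ from $y$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $D$ be the Laplace transform of a signed measure on $[0,b]$ with total
variation at most $A$. Let $a\ge3b$, let $K\ge1$ be an integer, and let
$\Xi\ge(eb/a)^K$. Suppose that $|D(s)|\le\Xi e^{as}$ for all $s\ge0$. Then,
whenever $r=\operatorname{dist}(z,\R_+)\le K/a$,
$$|D(z)e^{-az}|\le\Xi\exp\{C\sqrt{aKr}\},$$
where $C$ depends only on $A$.
\end{lem}

\begin{proof}
Put $R=K/a$, and interpolate $D$ at the points $iR/K$, $0\le i\le K$, where
$|D|\le\Xi e^K$. The moduli of the Lagrange basis polynomials sum to at most
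$(2e)^K(1+|z|/R)^K$. By the Hermite--Genocchi formula, the remainder is at most
$$Ae^{b(|z|+R)}\frac{\{b(|z|+R)\}^{K+1}}{(K+1)!}
\le A\,\Xi\,e^{b|z|+K}(1+|z|/R)^{K+1}.$$
Using $1+y\le4e^{y/4}$ and $b\le a/2$, we get $|D(z)|\le\Xi C^Ke^{a|z|}$ on
$\mathbb C$.

The entire function $w\mapsto D(w^2)e^{-aw^2}$ is therefore bounded by
$\Xi C^Ke^{2a(\operatorname{Im}w)^2}$. On the real axis it is bounded by $\Xi$. The
three-lines theorem in the strip $0\le\operatorname{Im}w\le\sqrt R$ improves the
first bound to $\Xi\exp\{C\sqrt{aK}\operatorname{Im}w\}$. Finally, if $z=w^2$,
then $(\operatorname{Im}w)^2=(|z|-\operatorname{Re}z)/2\le r$.
\end{proof}

\begin{lem}\label{lem:samp}
Put $c_2=1/(4(1+\overline\beta))$. For each $\mu$ there are $C$ and $N_0$ with the
following property. Let $N\ge N_0$, let $\beta\in\B$ satisfy
$(\mathbf D_{\mu,N})$, and let $s\ge2N$. Let $\mathcal Q$ be the square
$|\operatorname{Re}z-s|\le N$, $|\operatorname{Im}z|\le N$, and let $\mathcal N$ be
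the set of points $j\beta+k\in\mathcal Q$ with $j,k\ge0$ integers. Then every
entire function $f$ satisfies
$$|f(s)|\le N^{CN}\max_{\mathcal N}|f|+e^{-c_2N^2}\max_{\mathcal Q}|f| .$$
\end{lem}

\begin{proof}
Let $m=\lfloor N/(1+\overline\beta)\rfloor$ and
$$\Pi(z)=\prod_{j=0}^{m-1}\sin\pi(z-j\beta),\qquad g(z)=\exp\{-m(z-s)^2/N\}.$$
The zeros $\nu$ of $\Pi$ in $\mathcal Q$ belong to $\mathcal N$, because
$m\beta\le N$. They are simple, with $|\Pi'(\nu)|\ge(2N)^{-\mu m}$ by
$(\mathbf D_{\mu,N})$, and there are at most $m(2N+1)$ of them. We may assume that
$s$ is not one of them.

There are $m$ zeros per unit period. So we can choose $x_-\in[s-N,s-N+1]$ and
$x_+\in[s+N-1,s+N]$ at distance at least $1/(2m)$ from all zeros. Let
$\mathcal C$ be the boundary of $[x_-,x_+]\times[-N,N]$. Since
$|\sin\pi(x+iy)|^2=\sin^2\pi x+\sinh^2\pi y$, on $\mathcal C$ we have
$|\Pi(x+iy)|\ge(c/m)^me^{\pi m|y|}$. Consequently, on $\mathcal C$,
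$$|g/\Pi|\le(Cm)^m\exp\big\{-m\big[(x-s)^2/N-y^2/N+\pi|y|\big]\big\}
\le(Cm)^me^{-mN/2}.$$
By the residue theorem, with the sum taken over the zeros inside $\mathcal C$,
$$f(s)=\sum_\nu\frac{f(\nu)g(\nu)\Pi(s)}{\Pi'(\nu)(s-\nu)}
+\frac{\Pi(s)}{2\pi i}\oint_{\mathcal C}\frac{f(z)g(z)}{\Pi(z)(z-s)}\,dz .$$
It remains to use $|\Pi(s)|\le1$, $|\Pi(s)/(s-\nu)|\le\pi$ and $|g(\nu)|\le1$.
\end{proof}

\begin{lem}\label{lem:pert}
For an integer $K\ge2$, let
$$B_K(z)=\Big(\frac{e^{bz/(2K)}-1}{bz/(2K)}\Big)^{2K}.$$
Then $1\le B_K(s)\le e^{bs}$ for $s\ge0$, and $|B_K(z)|\ge e^{-2b|z|}$ for
$|z|\le K/b$. Let $P$ be a real polynomial of degree at most $K$, and let
$0<R\le K$. Then $PB_K$ is the Laplace transform of a function $\phi$ supported in
$[0,b]$ such that, for $0\le r\le K-2$,
$$\|\phi^{(r)}\|_\infty\le(CK)^r(CK/R)^K\max_{|z|\le R}|P(z)| .$$
\end{lem}

\begin{proof}
The function $B_K$ is the Laplace transform of the density $\pi_K$ of a sum of
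$2K$ independent uniform variables on $[0,b/(2K)]$. This gives the bounds on
$\R_+$. The complex bound follows from
$|(e^w-1)/w|\ge1-|w|\ge e^{-2|w|}$ for $|w|\le1/2$.

The derivative of each uniform density is a measure of total variation $4K/b$.
Hence $\|\pi_K^{(i)}\|_\infty\le(4K/b)^{i+1}$ for $i\le2K-2$. Take
$\phi=P(-d/dx)\pi_K$. By Cauchy's estimate, the coefficient of $z^i$ in $P$ is at
most $R^{-i}\max_{|z|\le R}|P(z)|$ in modulus. Summing over $i\le K$ gives the
result.
\end{proof}

\end{document}
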